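# The Planar Vertex Separator Problem: Exact Algorithms When the Balance Has Slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a cheapest vertex separator in a planar graph with $n$ vertices. The vertices carry arbitrary nonnegative weights of total $W$, and each shore may weigh at most $b$, where $b\ge(\frac12+\varepsilon)W$ for a fixed $\varepsilon>0$. This includes the Lipton–Tarjan bound $b=2W/3$. Our algorithms are exact in both cost and balance.

For bounded positive integer costs, we solve the problem in polynomial time on a class of graphs that we call meshes. The class covers the plane graphs of bounded doubling dimension or quadratic growth that have a bounded number of long faces. For unit weights we also give one linear program of polynomial size that solves the problem on a given mesh for all cost vectors of bounded ratio.

On arbitrary planar graphs with positive integer costs we solve the problem in time $n^{O(\log 2K)}$, where $K$ is the optimal cost. So with polynomially bounded costs it is not NP-hard, unless all of NP can be solved in quasi-polynomial time. Whether polynomial time suffices for all planar graphs remains open.

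## 1 Introduction

A planar graph always has a small balanced separator, but the best one may be much smaller than the general bound. Finding it is the vertex separator problem (VSP), which we take in the following weighted form.

INSTANCE: A connected simple graph $G=(V,E)$ with $|V|=n$, rational weights $w_i\ge0$ of total $W>0$, positive integer costs $c_i$, and a rational bound $b$.

PROBLEM: Split $V$ into sets $A\neq\emptyset$, $B\ne\emptyset$ and $C$ so that

(i) no vertex of $A$ is adjacent to a vertex of $B$,

(ii) $w(A)\le b$ and $w(B)\le b$,

(iii) $c(C)$ is as small as (i) and (ii) permit.

We call $C$ the *separator* and $A,B$ its *shores*, and we write $K$ for the optimal cost. We assume that a solution exists, which is the case exactly when two nonadjacent vertices each have weight at most $b$. Throughout, $G$ is planar and
$$b\ge(\tfrac12+\varepsilon)W,\qquad 0<\varepsilon\le\tfrac12. \tag{1.1}$$

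Balas and de Souza [3] studied the polytope $P(G,b)$ of this problem for unit weights. They recorded as open whether the problem can be solved in polynomial time on planar graphs. For unit costs and $b=2W/3$, it is the optimization problem behind the separator theorem of Lipton and Tarjan [13].

Fukuyama [11] proved a vertex-weighted planar version NP-complete. If the balance condition may be violated, there are constant factor approximations for planar graphs [2, 7], and an algorithm for general graphs that is exponential in the size of the separator [8]. For planar edge separators there is a 2-approximation when $b\ge 2W/3$ [12], and a bicriteria approximation scheme [10]. The unweighted edge bisection problem is polynomially solvable on grid graphs without holes [16, 9]. For the exact planar VSP we know of no published worst-case bound better than the $2^{O(\sqrt n)}$ that comes from treewidth.

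Our polynomial bound concerns the following graphs. Here $\mathrm{Ball}(x,\rho)$ is the set of vertices within distance $\rho$ of $x$ in $G$, and $N(U)$ is the set of vertices outside $U$ with a neighbor in $U$.

**Definition 1.** Let $t$ be a positive integer. A connected plane graph is a *$t$-mesh* if

(a) all degrees are at most $t$;

(b) at most $t$ faces have length greater than $t$;

(c) for every vertex $x$ and integer $\rho\ge1$ there is a set $U$ with $\mathrm{Ball}(x,\rho)\subseteq U\subseteq \mathrm{Ball}(x,t\rho)$ and $|N(U)|\le t\rho$.

Grid graphs with a bounded number of holes are $t$-meshes for a constant $t$. So are quasi-uniform finite element meshes of plane domains with a bounded number of holes, and planar triangulations of bounded doubling dimension (Proposition 4.1). Their treewidth can be of order $\sqrt n$.

Under assumption (1.1) we prove three results.

* On a $t$-mesh with costs in $\{1,\dots,t\}$ and arbitrary weights, the VSP can be solved in time $n^{O(t^5/\varepsilon)}$ (Theorem 4.5).
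* For a $t$-mesh with unit weights, one linear program of size $n^{O(t^5/\varepsilon)}$ solves the VSP for every cost vector in $[1,t]^V$ (Theorem 5.1).
* On every planar graph, with arbitrary weights and positive integer costs, the VSP can be solved in time $n^{O(\log(2K)/\varepsilon)}$ (Theorem 6.4).

Running times omit a factor polynomial in the length of the input. We thus answer the question of [3] for meshes with bounded costs, under (1.1). For all planar graphs we reach only quasi-polynomial time, for polynomially bounded costs.

The proofs rest on one observation. By (1.1), the lighter shore can absorb any set of weight at most $\varepsilon W$. An optimal separator therefore cannot spend more inside such a set than it would cost to cut the set off. We deduce that the plane can be cut up recursively along paths that meet the separator in few vertices. These paths come from a family that can be listed in advance.

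Several ingredients have precedents. The exchange step resembles the pushing argument for important separators [15]. Sparsity of optimal solutions is combined with dynamic programming in [4] for tours in doubling metrics, and in [1] for Euclidean fences. Our use of Sperner's lemma follows [17, 6]. Condition (c) was proved for planar graphs of doubling volume growth in [5]. The passage from a dynamic program to a linear program is that of [14].

Section 2 sets up notation. Section 3 reduces the problem to the existence of certain connected sets, which we call lassos. Section 4 constructs lassos in meshes, and Section 5 derives the linear program. Section 6 constructs lassos in arbitrary planar graphs.

## 2 Labelings and Segments

Embed $G$ in the sphere. Put a new *face vertex* in every face, and join it to each corner of that face. The resulting plane graph $H$ has $O(n)$ vertices. It may have parallel edges, but each of its faces is a triangle with three distinct vertices. Distances are always measured in $G$. Neighborhoods in $H$ are written $N_H$.

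A labeling of vertices of $H$ by $0,1,2$ is *proper* if no edge joins a 1 to a 2. A proper labeling of all of $H$ gives a partition of $V$ satisfying (i), with $C$, $A$, $B$ labeled $0$, $1$, $2$.

Fix an optimal solution $(A,B,C)$ and label $V$ in this way. Give a face vertex the label 0 if it has a neighbor in $C$. Otherwise the boundary of its face lies in one shore, and we give it the label of that shore. The result is a proper labeling $\ell^*$.

A *path family* is a set $\mathcal P$ of $n^{O(1)}$ paths of $H$ that contains every edge and is closed under taking subpaths. Given $\mathcal P$ and an integer $q\ge2$, a *segment* is a path of $\mathcal P$ with at most $q$ vertices labeled 0 by $\ell^*$. Single edges and subpaths of segments are segments. A walk, path or cycle has *complexity at most $k$* if it is a concatenation of at most $k$ segments.

**Lemma 2.1.** *A walk of complexity at most $k$ with distinct ends contains a path of complexity at most $k$ with the same ends.*

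*Proof.* Follow the first segment until it first reaches a vertex of a later segment. Continue forward on the last segment that contains this vertex, and repeat. No vertex is revisited, and each segment contributes at most one subpath. □

**Lemma 2.2.** *If $X$ is a connected vertex set of $H$ and $D$ is a component of $H-X$, then $N_H(D)$ is connected.*

*Proof.* Suppose that $N_H(D)$ splits into nonempty sets $N'$, $N''$ with no edge between them. Let $E'$ be the set of edges between $D$ and $N'$. If a face contains an edge of $E'$, its third vertex lies in $D\cup N'$, so the face contains exactly two such edges. The faces generate the cycle space, so every cycle contains an even number of edges of $E'$.

But there is a cycle that leaves $D$ into $N'$, runs through $X$ to $N''$, and closes up through $D$. It contains exactly one edge of $E'$. □

## 3 Lassos and Dynamic Programming

A *disk* is one of the two closed regions bounded by a cycle $\Gamma$ of $H$. Its vertices not on $\Gamma$ are *interior*. A *chord* is a path between two distinct vertices of $\Gamma$ that otherwise runs in the interior of the disk. A chord cuts the disk into two disks, each with fewer faces.

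**Definition 2.** Let $x$ be an interior vertex of a disk with boundary $\Gamma$. An *$h$-lasso* for $x$ is a set $L$ of interior vertices such that

(L1) any two vertices of $L$ are joined within $L$ by a walk of complexity at most $h$;

(L2) some vertex of $L$ has a neighbor on $\Gamma$;

(L3) every path of $H$ from $x$ to $\Gamma$ meets $L$.

We say that $(\mathcal P,q)$ *has $h$-lassos* if every interior vertex of every disk has one.

Condition (L3) holds in particular when $x\in L$.

**Lemma 3.1.** *Let $L,L'$ be lassos for adjacent interior vertices $x,x'$. Then $L$ and $L'$ intersect or are joined by an edge.*

*Proof.* Assume that they are disjoint. Take a path from $x$ to $\Gamma$, and let $Q$ be its part up to the first vertex of $L$. If $Q$ met $L'$, we could continue through $L'$ to $\Gamma$ without meeting $L$, contrary to (L3). So $Q$ avoids $L'$.

Now walk from $x'$ to $x$, along $Q$, and through $L$ to $\Gamma$. This walk must meet $L'$, and it can do so only at $x'$. Hence $x'\in L'$. By symmetry $x\in L$, and $xx'$ is the required edge. □

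**Lemma 3.2.** *Suppose that $(\mathcal P,q)$ has $h$-lassos, and let $m=8h+12$. Consider a disk with more than one face whose boundary has complexity at most $m$. It has a chord that cuts it into two disks whose boundaries have complexity at most $m$.*

*Proof.* Write the boundary $\Gamma$ as a concatenation of $k\le m$ segments, each with at least one edge.

Suppose first that $k\le3$. Take a face of the disk that contains an edge of $\Gamma$. If its third vertex is interior, its other two edges form a chord. Otherwise one of these two edges is a chord, since the disk is not a single face. In both cases the new boundaries have complexity at most 6.

Now let $k\ge4$. Group the segments into four consecutive blocks, each with at least $\lfloor k/4\rfloor$ segments. Assign each vertex of $\Gamma$ to the segment in which it is not the last vertex, and color it $1,2,3$ or $4$ according to the block. For each interior vertex $x$, choose a lasso $L_x$ and a vertex of $\Gamma$ adjacent to $L_x$. Give $x$ the color of that vertex.

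Exactly one edge of $\Gamma$ has colors $\{1,2\}$. By parity, some face of the disk has exactly one such edge, and its third vertex has color 3 or 4. Hence the disk contains an edge $xx'$ with colors $\{1,3\}$ or $\{2,4\}$. This is not an edge of $\Gamma$.

We claim that there is a chord of complexity at most $2h+3$ whose ends have these two colors.

* If $x$ and $x'$ are both on $\Gamma$, take the edge itself.
* If only $x$ is on $\Gamma$, then $x'\in L_{x'}$ by (L3). Walk from $x$ through $L_{x'}$ to its chosen neighbor on $\Gamma$.
* If both are interior, Lemma 3.1 gives a walk through $L_x\cup L_{x'}$ between the two chosen neighbors.

Lemma 2.1 turns the walk into the claimed chord.

Each of the two arcs of $\Gamma$ between the ends of the chord omits the edges of a whole block. So each new boundary has complexity at most
$$k-\lfloor k/4\rfloor+2h+3\;\le\; m-m/4+2h+3\;=\;m.\qquad\square$$

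An algorithm does not know $\ell^*$, so we let it try all labelings of the right form. A *cell* is a disk together with a labeling of its boundary cycle, subject to two conditions:

* no edge of the cycle joins a 1 to a 2;
* the cycle is a concatenation of at most $m$ paths of $\mathcal P$, each with at most $q$ zeros.

On each of these paths the labeling is determined by the positions of the zeros and at most $q+1$ further bits. So there are $n^{O(qm)}$ cells, and they can be listed in that time.

A *split* of a cell is a pair of cells obtained by cutting its disk along a chord, where the three labelings agree on common vertices. A cell whose disk is a single face has a trivial *derivation*. A derivation of any other cell consists of a split and derivations of its two parts. Every derivation defines a proper labeling of the part of $H$ drawn in its disk, because each edge in the disk lies on the boundary of a single-face cell.

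Fix one face of $H$, and call a cell a *root* if its disk is the complement of that face. A derivation of a root labels all of $H$. By Lemma 3.2 and induction on the number of faces:
$$\text{if }(\mathcal P,q)\text{ has }h\text{-lassos, then some derivation of a root defines }\ell^*. \tag{3.1}$$

**Theorem 3.3.** *There is an algorithm that, given $\mathcal P$, $q$, $h\ge1$ and an integer $\bar K$, runs in time $n^{O(qh)}(\bar K/\varepsilon)^{O(1)}$ and returns either nothing or a feasible solution of cost at most $\bar K$. If $K\le\bar K$ and $(\mathcal P,q)$ has $h$-lassos for some optimal solution, it returns an optimal solution.*

*Proof.* Put $\eta=\varepsilon W/n$ and $\hat w_i=\lceil w_i/\eta\rceil$, so that $\hat w(V)\le n/\varepsilon+n$. For a derivation, let $C',A',B'$ be the sets of interior vertices in $V$ labeled $0,1,2$. Its *signature* is
$$\big(c(C'),\ \hat w(A'),\ |A'|,\ |B'|\big).$$

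For each cell, and each signature with first entry at most $\bar K$, we compute a derivation that minimizes $w(B')$. All five quantities are sums over the two parts of a split and the inner vertices of its chord. So the table can be filled in order of increasing number of faces, within the stated time.

For the roots, add the boundary vertices. Among the resulting partitions of $V$ that are feasible and cost at most $\bar K$, return a cheapest one.

Suppose now that (3.1) applies and $K\le \bar K$. Interchanging the labels 1 and 2 does not change the segments, so we may assume $w(A)\le W/2$. The table entry for the root and signature of $\ell^*$ yields a partition $(A'',B'',C'')$ of cost $K$, with nonempty shores and $w(B'')\le w(B)\le b$. Moreover
$$w(A'')\le\eta\,\hat w(A'')=\eta\,\hat w(A)\le w(A)+\varepsilon W\le b.$$
So this partition is feasible and optimal. □

## 4 A Polynomial Algorithm for Meshes

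We first justify the examples given in Section 1. A graph has *quadratic growth* with constant $\lambda$ if $|\mathrm{Ball}(x,\rho)|\le\lambda\rho^2$ for all $x$ and all $\rho\ge1$. It is *$\lambda$-doubling* if, for all real $\rho>0$, every ball of radius $2\rho$ can be covered by $\lambda$ balls of radius $\rho$.

**Proposition 4.1.** *Let $g\geq 1$ and $\lambda\ge2$ be integers, and let $G$ be a connected plane graph with at most $g$ faces longer than $g$. If $G$ is $\lambda$-doubling, or has quadratic growth with constant $\lambda$, then it is a $t$-mesh for $t=\max\{g,4\lambda^8\}$.*

*Proof.* In both cases the degrees are at most $\lambda$. Under quadratic growth there is a $j\in\{\rho+1,\dots,2\rho\}$ such that at most $4\lambda\rho$ vertices are at distance exactly $j$ from $x$. Take $U=\mathrm{Ball}(x,j-1)$.

In the doubling case, let $X=\mathrm{Ball}(x,\rho)$, and let $F$ be the set of vertices at distance at least $6\rho$ from $x$. Let $S\subseteq V\setminus X$ be a smallest set that meets all paths from $X$ to $F$. Let $U$ be the component of $G-S$ containing $X$. It suffices to show that $|S|\le\lambda^8(2\rho+2)$.

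By Menger's theorem there are $|S|$ minimal paths from $X$ to $F$ that are disjoint outside $X$. On each, mark the first vertex at distance $3\rho$ from $x$. Cover $\mathrm{Ball}(x,6\rho)$ by $\lambda^4$ balls of radius $\rho/2$. If the bound fails, then $2\rho+2$ of the paths have their marks in one of these balls and their last vertices in another, say $M$.

Stop these paths at their first vertices in $M$, and contract $X$ and $M$. We get internally disjoint paths between two vertices, which the embedding orders cyclically. Choose two that have $\rho$ others between them on each side. Their marks are joined by a path of length at most $\rho$, which avoids $X$ and $M$. This path has fewer than $\rho$ inner vertices, so it misses one of the other paths on each side. The two missed paths form a cycle that separates its ends, a contradiction. □

For the rest of this section $G$ is a $t$-mesh. The next three lemmas hold for every optimal solution, and even for real costs in $[1,t]$.

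**Lemma 4.2.** *For every $x\in V$ and integer $\rho\ge1$, we have $|C\cap \mathrm{Ball}(x,\rho)|\le 14t^2\rho/\varepsilon$.*

*Proof.* Take $U$ from Definition 1(c). A planar graph of radius $R$ has treewidth at most $3R+1$ [18]. So $G[\mathrm{Ball}(x,t\rho)]$ has a rooted tree decomposition with bags of size at most $3t\rho+2$.

As long as more than $\varepsilon W$ of its weight remains, choose a lowest node whose subtree holds remaining weight greater than $\varepsilon W$. Put its bag into a set $S'$, and discard all vertices in the bags of that subtree. There are at most $1/\varepsilon$ steps. At the end, every component of $G[\mathrm{Ball}(x,t\rho)]-S'$ weighs at most $\varepsilon W$.

Fix $r_A\in A$ and $r_B\in B$, and put
$$S=\big(N(U)\cup S'\cup N(r_A)\cup N(r_B)\big)\setminus\{r_A,r_B\},\qquad U'=U\setminus(S\cup\{r_A,r_B\}).$$
Then $|S|\le t\rho+(3t\rho+2)/\varepsilon+2t\le7t\rho/\varepsilon$. Each component of $G[U']$ weighs at most $\varepsilon W$ and has all its neighbors in $S$.

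Start with the shores $A\setminus(U'\cup S)$ and $B\setminus(U'\cup S)$, which contain $r_A$ and $r_B$. Add the components of $G[U']$ one at a time, each to the shore that is currently lighter. That shore weighs at most $W/2$, so by (1.1) the result is feasible. Its separator is $(C\setminus U')\cup S$.

By optimality, $|C\cap U'|\le c(C\cap U')\le c(S)\le t|S|$. Hence $|C\cap U|\le(t+1)|S|\le14t^2\rho/\varepsilon$. □

For $a\in V$ and an integer $j\ge0$, let $\mathrm{Ball}^+(a,j)$ consist of $\mathrm{Ball}(a,j)$ and the face vertices adjacent to it. A *ring* with center $a$ and radius $j$ is a set $N_H(D)$, where $D$ is a component of $H-\mathrm{Ball}^+(a,j)$.

Rings are connected by Lemma 2.2, and there are $O(n^3)$ of them. Fix a spanning tree of each. Let $\mathcal P$ consist of all paths in these trees and all edges of $H$, and let
$$q=\lceil 2600\,t^5/\varepsilon\rceil .$$
Call $j$ *good for $a$* if every ring with center $a$ and radius $j$ has at most $q$ vertices labeled 0. Any two vertices of such a ring are joined within it by one segment.

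**Lemma 4.3.** *For every $a\in V$ and integer $\rho\ge1$, some integer in $[\rho,\,1.1\rho]$ is good for $a$.*

*Proof.* Let $\Sigma_j$ consist of the vertices of $G$ at distance exactly $j$ from $a$, and the face vertices adjacent to them. Every ring with center $a$ and radius $j$ lies in $\Sigma_j$. Indeed, a vertex at distance less than $j$ has all its neighbors in $\mathrm{Ball}^+(a,j)$. Also, a face with vertices both inside and outside $\mathrm{Ball}(a,j)$ has one at distance exactly $j$.

At most $t$ zeros of $\Sigma_j$ belong to faces longer than $t$. Each other zero is either a vertex $i\in C$ whose distance from $a$ differs from $j$ by at most $t$, or a face vertex adjacent to such an $i$. A given $i$ accounts for at most $t+1$ zeros, and does so for at most $2t+1$ values of $j$. For $j\le1.1\rho$, all such $i$ lie in $\mathrm{Ball}(a,3t\rho)$.

The interval contains more than $\rho/10$ integers. By Lemma 4.2, the average number of zeros in $\Sigma_j$ over these integers is at most
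$$t+\frac{10}{\rho}\cdot6t^2\cdot\frac{42t^3\rho}{\varepsilon}\le q.\qquad\square$$

A ring about a boundary vertex will supply the rope of a lasso, and a second ring its loop. A third ring is needed when $x$ lies behind a narrow neck.

**Lemma 4.4.** *The pair $(\mathcal P,q)$ has 6-lassos.*

*Proof.* Fix a disk with boundary $\Gamma$. Let $Z$ consist of the vertices of $\Gamma$ and all neighbors of the face vertices on $\Gamma$. It is connected in $H$. We first find a 5-lasso for each interior vertex $x\in V$.

If $x\in Z$, then $\{x\}$ is a lasso. Otherwise let $a$ be a vertex of $Z\cap V$ nearest to $x$, and let $a=y_0,y_1,\dots,y_\rho=x$ be a shortest path in $G$. The distance from $y_j$ to $Z\cap V$ is $j$.

Put $j_0=0$, and choose $j_{i+1}\in[j_i+1,\,1.1(j_i+1)]$ good for $a$. For $j_i<\rho$, let $D_i$ be the component of $H-\mathrm{Ball}^+(a,j_i)$ that contains $x$, and let $R_i=N_H(D_i)$. The ring $R_i$ contains $y_{j_i}$. Let $i$ be the largest index such that $j_i<\rho$ and $R_i$ meets $Z$. It exists because $a\in R_0$.

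Put $s=\min\{j_{i+1},\rho\}$ and $y=y_s$. Let $M=R_{i+1}$ if $j_{i+1}<\rho$, and let $M=\{x\}$ otherwise. The set $M$ is connected, contains $y$ and avoids $Z$.

The set $M$ also meets every path from $x$ to $Z$. This is clear if $M=\{x\}$. In the other case, the connected set $Z$ avoids $N_H(D_{i+1})$ and contains $a\notin D_{i+1}$, so it avoids $D_{i+1}$.

We now build a set $L$ that avoids $Z$, has a neighbor in $Z$, meets every path from $x$ to $Z$, and satisfies (L1) with $h=4$.

*Case 1: $s\le4$.* Take $L=M\cup\{y_1,\dots,y_s\}$.

*Case 2: $s\ge5$.* Here $s-j_i\le0.1s+1.1\le s/3$. Choose $j'\in[\lceil s/3\rceil,\,1.1\lceil s/3\rceil]$ good for $y$. Then $j'<s$ and $y_{j_i}\in \mathrm{Ball}(y,j')$.

The set $\mathrm{Ball}(y,j')$ avoids $Z$. So does $\mathrm{Ball}^+(y,j')$, because the face vertices of $Z$ have all their neighbors in $Z$. Let $D$ be the component of $H-\mathrm{Ball}^+(y,j')$ that contains $Z$, and let $O=N_H(D)$. The ring $O$ avoids $Z$ and meets every path from $\mathrm{Ball}(y,j')$ to $Z$.

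Follow the spanning tree of $R_i$ from $y_{j_i}$ toward a vertex of $Z$, and stop just before first entering $Z$. This path $Q$ is a segment. It meets $O$ and has a neighbor in $Z$.

If $M$ meets $O$, take $L=M\cup O\cup Q$. Otherwise take $L=O\cup Q$. In the latter case every path from $x$ to $Z$ still meets $O$. Indeed, such a path meets $M$, so if it avoided $O$ we could go from $y$ through $M$ to $Z$ avoiding $O$.

In both cases $L$ is connected and meets the path $y_\rho,\dots,y_1$. So it lies in the component of $H-Z$ that contains $x$, and its vertices are interior. If $L$ has no neighbor on $\Gamma$, add to it a neighbor in $Z$. That vertex is interior and is adjacent to a face vertex of $\Gamma$. We obtain a 5-lasso for $x$.

Finally, let $x$ be an interior face vertex. If it has a neighbor on $\Gamma$, take $\{x\}$. Otherwise let $L$ be a 5-lasso for a neighbor $x_0$ of $x$. If $x_0\in L$, then $L\cup\{x\}$ is a 6-lasso for $x$. If $x_0\notin L$, then $L$ itself satisfies (L3) for $x$. □

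**Theorem 4.5.** *Let $G$ be a $t$-mesh with costs in $\{1,\dots,t\}$ and arbitrary nonnegative weights, and let $b\ge(\frac12+\varepsilon)W$. Then an optimal separator can be found in time $n^{O(t^5/\varepsilon)}$.*

*Proof.* By Lemma 4.4, we may apply Theorem 3.3 with $h=6$ and $\bar K=tn$. □

## 5 A Compact Linear Program for Meshes

In this section all weights are 1. As in [3], let $u_{i1}$ and $u_{i2}$ indicate that $i\in A$ and $i\in B$, and let $P(G,b)$ be the convex hull of the feasible vectors $u$. The VSP is to maximize $\sum_i c_i(u_{i1}+u_{i2})$ over $P(G,b)$. The family $\mathcal P$ of Section 4 does not depend on the costs, which has the following consequence.

**Theorem 5.1.** *Let $G$ be a $t$-mesh with unit weights, and let $b\ge(\frac12+\varepsilon)n$. In time $n^{O(t^5/\varepsilon)}$ one can write down a linear system whose projection $Q$ on the variables $u$ has the following properties:*

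*(a) $Q\subseteq P(G,b)$;*

*(b) for every $c\in[1,t]^V$, the polytope $Q$ contains every optimal solution of the VSP.*

*Proof.* An *item* is a cell together with two integers in $\{0,\dots,n\}$. These count the interior vertices in $V$ labeled 1 and 2. We use three kinds of *rules*.

* A start rule produces an item whose cell is a root. It labels the three boundary vertices. The two counts, with the boundary included, must lie in $[1,b]$.
* A split rule replaces an item by two items whose cells form a split of its cell. It labels the inner vertices of the chord. The counts must add up.
* An end rule removes an item whose disk is a single face and whose counts are zero.

Introduce a variable $z_R\ge0$ for each rule $R$. Require that the start variables sum to 1. For each item, require that the variables of the rules producing it have the same sum as those of the rules replacing or removing it. Let $u_{ik}$ be the sum of $z_R$ over the rules that give $i$ the label $k$.

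By (3.1) and Lemma 4.4, every optimal solution for costs in $[1,t]^V$ has a derivation. The rules it uses form a 0-1 solution of the system. This proves (b).

For (a), take any solution $z$. Choose a start rule with probabilities $z_R$. Whenever an item is produced, replace or remove it by a rule chosen with probability proportional to $z_R$. The process stops because the number of faces decreases, and every outcome is a feasible partition. By induction on decreasing number of faces, the expected number of uses of each rule $R$ is $z_R$. So $u$ is the expectation of a feasible 0-1 vector. □

## 6 Arbitrary Planar Graphs

We return to arbitrary weights and positive integer costs. The bound of Lemma 4.2 is no longer available, so we obtain our paths from flows instead of rings.

Name the shores of the optimal solution so that $w(A)\le w(B)$, and fix a vertex $r\in B$. The next two lemmas do not use planarity.

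**Lemma 6.1.** *Let $Y,S\subseteq V\setminus\{r\}$ be disjoint, with $N(Y)\subseteq S$ and $w(Y)\le\varepsilon W$. Then $c(C\cap(Y\cup S))\le c(S)$.*

*Proof.* The sets $A\cup Y$ and $B\setminus(Y\cup S)$ are nonempty, and no edge joins them. By (1.1), both weigh at most $b$. Their separator is contained in $(C\setminus(Y\cup S))\cup S$, and by optimality it costs at least $c(C)$. □

Form a network with nodes $i^-,i^+$ for each $i\in V\setminus\{r\}$, a node $r^-$, and a sink $\tau$. Its arcs are:

* $(i^-,i^+)$ for $i\ne r$, with no capacity bound;
* $(i^+,k^-)$ for $i\neq r$ and each neighbor $k$ of $i$, with no capacity bound;
* $(r^-,\tau)$, with no capacity bound;
* $(i^+,\tau)$ for $i\ne r$, with capacity $w_i/(\varepsilon W)$.

Write $f_i$ for the flow on $(i^-,i^+)$, and fix an integer $J\ge1$. For each $v\in V$, choose a unit flow $f^v$ from $v^-$ to $\tau$ that lexicographically minimizes $(e_1,\dots,e_J)$, where
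$$e_j=\sum_{i\ne r}\max\{0,\ f_i-2^{-j}c_i\}.$$
Unit flows exist because $G$ is connected, and $f^v$ can be found by linear programming. Canceling cycles increases no $e_j$, so we take $f^v$ to be acyclic. Then $f^v_i\le1\le c_i$.

**Lemma 6.2.** *If $K\le2^J$, then $\sum_{i\in C}f^v_i\le J+1$ for every $v\in V$.*

*Proof.* Write $f=f^v$ and $T_j=\{i:f_i>2^{-j}c_i\}$. We show that
$$c(C\cap T_j)\le2^j\qquad(j=1,\dots,J). \tag{6.1}$$

Fix $j$. Take the residual network of $f$, and delete from it each forward arc $(i^-,i^+)$ with $f_i\ge2^{-j}c_i$. Let $X$ be the set of nodes from which $\tau$ can then not be reached. Note that $r^-\notin X$.

If $i\in T_j$, then $i^-\in X$. Otherwise we could move a small amount of flow from a flow-carrying path $i^-,i^+,\dots,\tau$ to a remaining residual path from $i^-$ to $\tau$. This lowers $f_i$, and it raises $f_k$ only where $f_k<2^{-j}c_k$. So $e_j$ decreases and none of $e_1,\dots,e_{j-1}$ increases, contrary to the choice of $f$.

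Put
$$Y=\{i:i^+\in X\},\qquad S=\{i:i^-\in X,\ i^+\notin X\}.$$
Then $T_j\subseteq Y\cup S$. If $i\in Y$ and $k$ is a neighbor of $i$, then $k^-\in X$. Hence $N(Y)\subseteq S$.

No flow enters $X$, since an arc carrying such flow would give a residual arc out of $X$. So at most one unit of flow leaves $X$. For $i\in S$, the arc $(i^-,i^+)$ leaves $X$ and carries at least $2^{-j}c_i$. For $i\in Y$, the arc $(i^+,\tau)$ leaves $X$ and is saturated. Therefore
$$2^{-j}c(S)+\frac{w(Y)}{\varepsilon W}\le1 .$$
Lemma 6.1 now gives (6.1).

Since $f_i\le c_i$ and $T_1\subseteq\dots\subseteq T_J$, we have
$$f_i\le c_i\Big(2^{-J}+\sum_{j:\,i\in T_j}2^{-j}\Big).$$
Summing over $i\in C$ and using (6.1) gives $\sum_{i\in C}f_i\le2^{-J}K+J\le J+1$. □

Decompose each $f^v$ into $O(n)$ path flows. Each corresponds to a path of $G$ that starts at $v$. Let $\mathcal P$ consist of all subpaths of these paths and all edges of $H$, and let $q=2J+2$.

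**Lemma 6.3.** *If $K\le2^J$, then $(\mathcal P,q)$ has $h$-lassos for $h=\lfloor10/\varepsilon\rfloor+6$.*

*Proof.* By Lemma 6.2 and Markov's inequality, the paths of $f^v$ that are segments carry at least half of the flow. Let $E(v)$ be the set of their last vertices. In view of the capacities at $\tau$, either $r\in E(v)$ or $w(E(v))\ge\varepsilon W/2$.

Choose a maximal set of vertices $v_1,\dots,v_p$ whose sets $E(v_k)$ are pairwise disjoint. Then $p\le2/\varepsilon+1$. Assign each $v\in V$ to some $v_k$ with $E(v)\cap E(v_k)\neq\emptyset$. The two are joined by a walk of complexity at most 2.

If the ends of an edge are assigned to $v_k$ and $v_l$, then $v_k$ and $v_l$ are joined by a walk of complexity at most 5. Since $G$ is connected, any two vertices of $G$ are joined by a walk of complexity at most $5(p-1)+4$. Hence any two vertices of $H$ are joined by a walk of complexity at most $h$.

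Given an interior vertex $x$ of a disk, Lemma 2.1 yields a path of complexity at most $h$ from $x$ to a boundary vertex. Its part before the first boundary vertex is an $h$-lasso for $x$. □

**Theorem 6.4.** *Let $G$ be planar, with positive integer costs and arbitrary nonnegative weights, and let $b\ge(\frac12+\varepsilon)W$. Then an optimal separator can be found in time $n^{O(\log(2K)/\varepsilon)}$, where $K$ is the optimal cost.*

*Proof.* For $J=1,2,\dots$ do the following. For each choice of $r\in V$, construct $\mathcal P$ and run the algorithm of Theorem 3.3 with $q$ and $h$ as above and $\bar K=2^J$. Stop at the first $J$ for which a solution is returned, and output the cheapest one.

Nothing is returned while $2^J<K$. At the first $J$ with $2^J\ge K$, Lemma 6.3 applies to any $r\in B$, so an optimal solution is returned. Throughout, $qh=O(\log(2K)/\varepsilon)$. □

**Corollary 6.5.** *Fix $\varepsilon>0$, and consider connected planar graphs with $b\ge(\frac12+\varepsilon)W$.*

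*(a) The VSP with polynomially bounded positive integer costs is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

*(b) For arbitrary positive rational costs and $0<\delta\le1$, a feasible separator within a factor $1+\delta$ of optimal can be found in time $n^{O(\log(n/\delta))}$.*

*(c) Let $b<W$, and let the edges have positive integer costs. If some edge cut has both sides of weight at most $b$, a cheapest such cut can be found in time $n^{O(\log 2K)}$, where $K$ is its cost.*

*Proof.* Part (a) is immediate.

For (b), try each vertex cost as the largest cost $c^*$ in an optimal separator $C$. Use the costs $c_i'=\lfloor nc_i/(\delta c^*)\rfloor+1$, and end the search after the first $J$ with $2^J\ge n(n/\delta+1)$. For the right $c^*$, the new optimum is within this bound. The separator found then has original cost at most
$$(\delta c^*/n)\,c'(C)\le c(C)+\delta c^*\le(1+\delta)\,c(C).$$

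For (c), subdivide each edge by a vertex of weight 0 that has the cost of the edge. Give each old vertex a cost larger than the sum of all edge costs. Optimal separators then consist of new vertices and correspond to optimal cuts. □

## 7 Concluding Remarks

With arbitrary weights, neither the slack in (1.1) nor some restriction on the costs can be dispensed with. Take an instance of PARTITION, with positive integers $a_1,\dots,a_k$ of sum $2D$, and form a star whose leaves have weights $a_i$.

* Give the center weight 0, let all costs be 1, and let $b=W/2$. A separator of cost 1 exists exactly when the instance is solvable.
* Alternatively, give the center weight $D$ and cost $D+2$, and give leaf $i$ cost $a_i$. Attach to the center a path of two new vertices of weight 0 and cost 1, and let $b=2W/3$. A separator of cost at most $D+1$ exists exactly when the instance is solvable.

Two parts of the question in [3] remain open for $b=2n/3$. The first is whether the factor $\log K$ in the exponent of Theorem 6.4 can be removed for unit costs. The second is whether, for unit weights, costs written in binary can be handled exactly in quasi-polynomial time. The exponents in Theorems 4.5 and 5.1 are large, and we make no claim that these algorithms are practical.
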